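# Fixed-Horizon Learning Hierarchical Control Can Stall At Logarithmically Many Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case converged performance of the data-driven hierarchical controller of Vallon, Pinto, Stellato and Borrelli on randomly located tasks. We consider one agent with a single capacity $C$ that depletes with distance, and tasks that form a unit-intensity Poisson process in the plane. The best route then completes $\Theta(C)$ tasks. For every fixed high-level horizon $N\ge2$, we show that with high probability there is a feasible initial route with $O(\log C)$ tasks which the controller repeats forever, however it breaks ties. This route depends on the task locations and uses almost all of the capacity. Conversely, with high probability the controller eventually completes $\Omega(\log C)$ tasks from every feasible initial route, provided that $N\ge4$, or that $N=3$ and ties are broken toward shorter routes.

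## I. Introduction

This paper studies how many tasks a learning hierarchical controller is guaranteed to complete once it has converged. In the architecture of [1], a high-level Learning Model Predictive Controller (LMPC) plans at most $N$ edges ahead and must then rejoin a route stored at an earlier iteration. The authors of [1] show that the number of completed tasks never decreases, and they leave the convergence properties open.

LMPC was introduced in [2]. For constrained linear-quadratic problems, [3] proves that fixed points are optimal under a constraint qualification, and gives a suboptimal fixed point for a short horizon. In [4], the authors observe that LMPC on nonconvex problems is sensitive to its initial data, and they maintain several modes to counter this. These works do not quantify the loss in task assignment.

Other works analyze local search on random points. For the traveling salesman problem on $n$ uniform points in a square, every 2-optimal tour is within a constant factor of optimal with high probability [5]. The earlier result closest in form to ours is [6]: if the only move is to remove a crossing, the worst local optimum is longer than optimal by an expected factor $\Omega(\sqrt n)$. Our routing problem is Euclidean orienteering, which has polynomial-time approximation schemes [7], so a large loss cannot be attributed to computational hardness.

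It is easy to trap a short-horizon planner by placing tasks adversarially, for example in two distant clusters. Here the tasks are spread uniformly at random, every edge is already driven optimally, and only the initial route is adversarial. For one agent with a distance capacity $C$, we show that with high probability

1. the optimal route completes between $C/10$ and $6C$ tasks (Lemma 2),
2. for each fixed $N\ge2$, some initial route with $O(\log C)$ tasks is never changed (Theorem 1), and
3. every initial route is improved to $\Omega(\log C)$ tasks if $N\ge4$, or if $N=3$ and ties are broken by length (Theorem 2).

For these horizons, the best guarantee that holds for all initializations is therefore logarithmic in the optimum. To our knowledge, neither bound was known.

Our construction uses paths that maximize a reward per point minus length. These are analogous to the action minimizers in a Poisson field studied in [8], and we borrow from that setting the use of area-preserving maps. Planting, the local lemma and first-moment counting of local optima (see, e.g., [9]) are standard tools.

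## II. Notation

A *path* $P$ is a sequence of distinct points joined by segments, except that its endpoints $p,q$ may coincide. Its length is $\|P\|$ and its *excess* is $\operatorname{ex}(P)=\|P\|-|p-q|$. A path with excess at most $s$ lies in the ellipse
$$E(p,q;s)=\{v:\ |v-p|+|v-q|\le |p-q|+s\}.$$
If $|p-q|+s\le\Lambda$, this ellipse lies within distance $\sqrt{\Lambda s}$ of the line $pq$ and has area at most $2\Lambda^{3/2}s^{1/2}$.

Logarithms are natural, and "w.h.p." means with probability tending to one as $C\to\infty$. The Mecke formula and the local lemma are stated in the Appendix.

## III. Problem Formulation

### A. Tasks and routes

The tasks are the points of a Poisson process $\Pi$ of intensity one in $\mathbb R^2$, and the depot $D$ is the origin. The task graph is complete, and each edge depletes the capacity by its Euclidean length. The low-level controller thus has nothing left to learn. Sec. VI relates this setting to the vehicle of [1].

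A *route* $R$ is a path from $D$ to $D$ through distinct tasks, and $V(R)$ is the number of these tasks. It is *feasible* if $\|R\|\le C$. The largest value of $V$ on a feasible route is $V^\star$.

### B. High-level controller

The controller is given a feasible route $R^0$. During iteration $r\ge1$ it stores $R^0,\dots,R^{r-1}$. At each node, a *plan* is a path of at most $N$ edges to a node of a stored route, followed by the rest of that stored route. The edges already driven and the plan must together form a feasible route, called the *predicted route*. The controller selects a plan that maximizes $V$ of the predicted route, drives one edge, and plans again. The route driven is $R^r$.

**Remark 1.** This is the high-level policy of [1] for one capacity. We state explicitly that the stored remainder must avoid tasks already visited, which the usual feasibility argument needs. With a single stored route, as in Theorem 1, this is automatic.

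After one edge is driven, the previous predicted route is still available. Hence the predicted value of $V$ never decreases within an iteration, and $V(R^r)\ge V(R^{r-1})$. If ties are *broken by length*, meaning toward a shortest predicted route, then the pair $(V,-\|\cdot\|)$ never decreases in lexicographic order.

### C. Properties

A *window* is a subpath of a route. An *exchange* replaces a window by a different path with the same endpoints and at most $N$ edges, so that the result is again a route.

**Definition 1 (Frozen Route).** A feasible route is *frozen* if no exchange produces a feasible route with at least as many tasks.

Only windows with at most $N$ edges matter in this definition. Suppose $R^0$ is frozen. While the agent follows $R^0$ and stores only $R^0$, every predicted route is $R^0$ or an exchange of it. By induction, $R^r=R^0$ for all $r$ and for every tie-breaking rule. The same holds for any other objective or terminal cost, provided the controller only accepts plans that predict no loss of tasks.

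## IV. Frozen Routes

An ellipse of length $\ell$ and excess $\ell^{-3}$ has area of order one. This suggests that adding a task to an edge of length $\ell$ costs about $\ell^{-3}$. We build a thin hairpin whose edges grow geometrically from the turn to the depot. It consists of $O(\log C)$ *legs*, each optimal for its own reward $\ell^{-3}$ per task. Consecutive legs meet in clusters of nearly collinear tasks that are too numerous for a window to cross. Optional tasks inside these clusters are then used to exhaust the capacity.

### A. Counting paths

**Lemma 1.** Fix $p,q$. The expected number of paths from $p$ to $q$ with $k\ge1$ interior points in $\Pi$, length at most $\Lambda$ and excess at most $s$ is at most
$$\big(33\,\Lambda^{3/2}s^{1/2}/k^2\big)^k .$$

*Proof.* Let $q-p$ point along the first axis. The first $k$ edge vectors satisfy $\sum|v_i|\le\Lambda$ and $\sum(|v_i|-v_{i,1})\le s$. By the Mecke formula it suffices to bound the volume of this set. With $\alpha=k/\Lambda$ and $\beta=k/s$, the volume is at most $(e^2I)^k$, where
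$$I=\int_{\mathbb R^2}e^{-\alpha|v|-\beta(|v|-v_1)}\,dv=\frac{2\pi(\alpha+\beta)}{(\alpha(\alpha+2\beta))^{3/2}}\le\frac{\sqrt2\,\pi}{\alpha^{3/2}\beta^{1/2}} .$$
Finally, $\sqrt2\pi e^2<33$. ∎

**Lemma 2.** W.h.p., $C/10\le V^\star\le6C$.

*Proof.* Take a row of $\lfloor C/5\rfloor$ unit squares starting at $D$. Visiting one task in each nonempty square, in order, gives a feasible route with $(1-e^{-1}+o(1))C/5$ tasks. For the upper bound, a route with more than $6C$ tasks can be shortened to one with exactly $k=\lceil6C\rceil$ tasks. Apply Lemma 1 with $\Lambda=s=C$. ∎

### B. Construction

Fix $N\ge2$, $\varepsilon=10^{-3}$ and $\xi=1/(100N)$. We choose the following constants in the order listed, depending only on $N$: $\delta$ small, an integer $\kappa$ large, $\ell_0$ large, $\gamma$ small, and $\tau$ small. Then we let $C\to\infty$. In this section, constants in $O(\cdot)$ are absolute. Put
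$$K=100\kappa,\qquad \ell_j=(6/5)^j\ell_0,\qquad h_j=\delta\ell_j,\qquad \mu_j=\ell_j^{-3}.$$

**1) Arms.** Let $T=(C-1)/2$. Let $z^+$ and $z^-$ be at distance $T$ from $D$ and distance $1$ from each other, placed symmetrically about the positive horizontal axis. The segments $Dz^\pm$ are the upper and lower *arms*. On each arm we use orthonormal coordinates $(t,y)$, with $t$ measured from $z^\pm$ toward $D$. Let $J$ be the largest integer with $\kappa\ell_J\le T/2$. Then $J\le6\log C$.

The *axial excess* of a path from $p$ to $q$ along an arm is its length minus $|t(q)-t(p)|$. It is at least the excess, and the path cannot move backward in $t$ by more than half of it.

**2) Tip.** Each arm has a *row* of $3N$ cells. Cell $i$ is the square of half-side $\tau\le\xi\delta/\ell_0$ centered at $(ih_0,0)$, for $0\le i<3N$. As an exception, cell $0$ of the upper arm is $[-\frac12,\frac12]\times[-\tau,\tau]$.

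**3) Connectors.** On each arm and for each $1\le j\le J$, mark $m=\lfloor\kappa/(20(N+1)\delta)\rfloor$ disjoint intervals of length $2(N+1)h_j$ in $[\kappa\ell_j,\,1.1\kappa\ell_j]$. We call them *slots*. In a slot with center $t_0$, write
$$t=t_0+h_jX,\qquad y=h_j\ell_j^{-2}\,Y .$$
The slot has $2N+1$ cells, which are squares of half-side $\xi$ in the $(X,Y)$ plane. Cell $i$ is centered at $(i,0)$ for $1\le|i|\le N$, and cell $0$ is centered at $(0,1)$. Each cell has true area $4\xi^2\delta^2$, independent of $j$.

An edge with displacement $(X,Y)$, where $X\ge\frac12$ and $|Y|\le2$, has axial excess
$$\delta\mu_j\,\frac{Y^2}{2X}\,\big(1+O(\ell_j^{-4})\big). \tag{1}$$

**4) Planted model.** For each arm and each $j$, choose one slot uniformly. Plant one uniform point in each cell of the chosen slots and of the two rows. Add an independent unit-intensity Poisson process, the *background*. Let $\mathbb P^*$ denote probability in this model.

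The points planted in a slot form *connector* $j$, and its point $0$ is the *switch*. By (1), passing from point $-1$ to point $1$ through the switch, instead of directly, adds a length
$$w_j\in[0.95,\,1.05]\,\delta\mu_j,\qquad\text{so that}\qquad w_j\le2w_{j+1}. \tag{2}$$

**5) Legs.** On each arm, leg $j\in\{1,\dots,J+1\}$ goes from a point $a$ to a point $b$ and has two *runs*.

- The first run goes from $a$ to $a'$. It consists of points $1,\dots,N$ of connector $j-1$. For $j=1$ it consists of row points $2N,\dots,3N-1$.
- The second run goes from $b'$ to $b$. It consists of points $-N,\dots,-1$ of connector $j$. For $j=J+1$ it is the single point $b'=b=D$.

Write $\ell=\ell_j$ and $\mu=\mu_j$. Then $\kappa\ell/20\le|a-b|\le3\kappa\ell/2$. The *skeleton* is the path through the two runs alone. Its axial excess is at most $\delta\mu$, by (1) and the inequality $\sqrt{x^2+y^2}-x\le y^2/(2x)$.

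A *candidate* is a path from $a$ to $b$ whose interior points are run points and at most $K$ background points. Its *gain* is
$$\mu\cdot(\text{number of interior points})-\operatorname{ex}(P).$$
The maximal gain is nonnegative. A candidate is *near-optimal* if its gain is within $\gamma\mu$ of the maximum. A near-optimal candidate has excess at most $(K+2N+1)\mu\le2K\mu$, so it lies in
$$\Omega_j=E(a,b;2K\mu).$$
This ellipse has area $O(\kappa^2)$ and width $O(\kappa/\ell)$. In the coordinate $t$, it extends at most $2K\mu$ beyond $a$ and $b$. Since $\ell_0$ is large, it contains no planted points other than the runs.

**Definition 2 (Good Leg).** A leg is *good* if it has exactly one near-optimal candidate, this candidate has fewer than $K-N$ background points, and it begins and ends with the two runs traversed consecutively.

Given the planted points, goodness depends only on the background in $\Omega_j$.

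### C. Properties

**Lemma 3.** Given any positions of the planted points, each leg is good with probability at least $1-\varepsilon$.

*Proof.* We show that each of four steps fails with probability at most $\varepsilon/4$.

*Step 1: few points.* Suppose a near-optimal candidate has at least $K-N$ background points. Deleting points gives a path with exactly $K-N\ge K/2$ interior background points, length at most $2\kappa\ell$ and excess at most $2K\mu$. By Lemma 1, this has probability at most $(528(\kappa/K)^{3/2})^{K-N}\le0.53^{K/2}$, which is small for large $\kappa$.

*Step 2: the runs are visited.* Let $G(p,q)$ be the maximal gain of a path from $p$ to $q$ with at most $K$ interior points, all from the background. Its mean is a function $g(|p-q|)$. We claim that for $0<\lambda\le1$,
$$g(d)-g(\lambda d)\le(\lambda^{-3}-1)K\mu. \tag{3}$$
Put $p=(0,0)$, $q=(d,0)$ and $f(x,y)=\sqrt{x^2+y^2}-x$. The excess of a path is the sum of $f$ over its edges. Since $f$ is nonnegative and concave as a function of $y^2$,
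$$f(\lambda x,y/\lambda)=\lambda f(x,y/\lambda^2)\le\lambda^{-3}f(x,y).$$
The map $(x,y)\mapsto(\lambda x,y/\lambda)$ preserves the law of the background. An optimal path has excess at most $K\mu$, so its image loses at most $(\lambda^{-3}-1)K\mu$ in gain. This proves (3).

Let $s_0\le\delta\mu$ be the excess of the skeleton, and put
$$\Delta=G(a,b)-G(a',b')+s_0.$$
Attach the runs to an optimal background path from $a'$ to $b'$. This gives a candidate with gain $n_0\mu+G(a,b)-\Delta$, where $n_0$ is the number of interior run points. Deleting these points does not increase the excess, so $\Delta\ge0$.

We have $1-|a'-b'|/|a-b|\le40N\delta/\kappa$. Hence (3) gives $\mathbb E\Delta=O(N\delta)\mu$. By Markov's inequality, $\Delta<\mu/2$ except with probability $O(N\delta)$.

A candidate that misses a run point has gain at most $(n_0-1)\mu+G(a,b)$, as we see by deleting its other interior run points. So if $\Delta<\mu/2$ and $\gamma<1/2$, every near-optimal candidate visits all run points.

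*Step 3: uniqueness.* The expected number of pairs among the run points and background points of $\Omega_j$ whose $t$-coordinates differ by at most $3K\mu$ is $O((\kappa^2+N)\kappa^2\ell^{-4})$. This is small for large $\ell_0$. Suppose there is no such pair. A near-optimal candidate has axial excess at most $3K\mu$, so it is increasing in $t$ and is determined by its set of points. By Step 2, two different near-optimal candidates must then differ in a background point $v$.

Apply the Mecke formula to $v$, and let $n$ be the number of other background points in $\Omega_j$. There are at most $(n+2N+2)^{2K+4N}$ ways to specify a candidate without $v$ and a candidate with $v$. If their gains differ by at most $\gamma\mu$, then $|v-p|+|v-q|$ lies in a given interval of length $2\gamma\mu$ below $3\kappa\ell$. Here $p,q$ are the neighbors of $v$.

The ellipse $\{|v-p|+|v-q|\le c\}$ has area $\frac\pi4c\sqrt{c^2-|p-q|^2}$. This area grows by at most $2(c+\zeta)^{3/2}\zeta^{1/2}$ when $c$ grows by $\zeta$. So $v$ is confined to a set of area $O(\kappa^{3/2}\gamma^{1/2})$. Since $n$ is Poisson with mean $O(\kappa^2)$, the probability of non-uniqueness is at most $c(N,\kappa)\gamma^{1/2}$. This is small for small $\gamma$.

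*Step 4: the runs are consecutive.* Suppose the optimal candidate has $k\ge1$ background points between $a$ and $a'$. Replacing this part by the run does not increase the gain, so this part has excess at most $k\mu+\delta\mu\le2k\mu$. Its length is at most $2N\delta\ell$. Deleting the interior run points and applying Lemma 1 bounds the probability by
$$\sum_{k\ge1}\Big(33\,(2N\delta)^{3/2}(2k)^{1/2}/k^2\Big)^k=O\big((N\delta)^{3/2}\big).$$
The second run is treated in the same way. ∎

We next define the regions that must be free of background points.

- For $j\ge1$, let $Q_j=\{|X|\le N+1,\ |Y|\le3N\}$ in the chosen slot. Its area is at most $18N^2\delta^2\le\varepsilon$.
- Around each row, let $Q_0=[-h_0,3Nh_0]\times[-y_0,y_0]$, with $y_0$ chosen so that its area is $\varepsilon$.
- Let $B$ be the disc of radius $Nh_0$ about $z^+$, and $U$ the disc of radius $C^{-1/4}$ about $D$.

The ellipses $\Omega_j$ are pairwise disjoint, except that the two ellipses $\Omega_{J+1}$ overlap near $D$ in an area $O(\kappa^4/C)$. The *bad events* are the following:

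- one of the $2J+2$ legs is not good;
- one of the $2J+2$ sets $Q_j$ ($j\ge1$) or $Q_0\setminus B$ contains a background point;
- the union of $U$ and the overlap of the two ellipses $\Omega_{J+1}$ contains a background point.

There are $4J+5$ bad events. Given the planted points, each has probability at most $\varepsilon$ and depends only on the background in one region. Each of these regions meets at most three others, and none meets $B$.

Suppose no bad event occurs. Go out along the optimal legs and the row of the upper arm, cross between the two row points $0$, and return along the lower arm. In each connector, either visit or skip the switch. We call the result an *assembled route*. It has at most $A\log C$ tasks, for a constant $A=A(N)$.

The *reach* of a feasible route $R$ is the union of the ellipses $E(p,q;\operatorname{ex}(W)+C-\|R\|)$ over all windows $W$ with at most $N$ edges, where $p,q$ are the endpoints of $W$. Any exchange that violates Definition 1 uses only points in the reach.

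**Lemma 4.** Suppose that no bad event occurs and that $B$ contains no background point. Let $\eta=\gamma\mu_{J+1}$. Every assembled route with length in $[C-\eta,C]$ is frozen, and its reach lies in the union of $B$ and the sets $\Omega_j$ and $Q_j$.

*Proof.* Let $W$ be a window with at most $N$ edges. Suppose it is exchanged for $W'\ne W$, with at least as many edges and $\|W'\|\le\|W\|+\eta$.

An edge that belongs to no leg lies in the middle of a connector or in the tip. A window containing such an edge has at most $N-1$ other edges, so it cannot extend beyond a run. Thus $W$ lies within one leg, one connector, or the tip.

*Leg.* The ellipse of $W$ lies in $\Omega_j$. The modified leg therefore uses only run points and at most $K$ background points. It is a second near-optimal candidate, which contradicts goodness.

*Connector.* By (1), $W'$ has axial excess at most $2\delta\mu_j$, and the ellipse of $W$ lies in $Q_j$. So $W'$ uses only points of the connector. A backward step would cost more than $h_j$, so $W'$ visits them in order.

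Since $W'\ne W$ has at least as many points, $W$ must skip the switch and $W'$ must visit it. Then $W$ has axial excess at most $\delta\mu_j/(1000N)$. The path $W'$ advances by at most $N+2$ in $X$ and has total variation at least $1.98$ in $Y$. Its axial excess is therefore at least $1.9\,\delta\mu_j/(N+2)$. Hence $\|W'\|-\|W\|\ge\delta\mu_j/(2N)>\eta$, a contradiction.

*Tip.* If $W$ lies in one row, its ellipse lies in $Q_0$ when $\gamma$ and $\tau$ are small. Otherwise $W$ contains the crossing edge and has length at most $(N-1)h_0+2$. Its ellipse then lies in $B$. All tasks in these sets are on the route, so $W'$ is a reordering of $W$.

First take $\tau=0$ and parallel rows. If $W$ lies in one row, every reordering backtracks and is strictly longer. Otherwise $W$ and its chord trace the boundary of the convex hull of $W$. A closed polygon through points on the boundary of their convex hull is at least as long as that boundary, with equality only in cyclic order. So again every reordering is strictly longer.

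By compactness, the difference is bounded below uniformly in the position of the exceptional point. By continuity, it exceeds $\eta$ when $\gamma,\tau$ are small and $C$ is large. ∎

**Theorem 1 (Logarithmic Stalling).** For every fixed $N\ge2$ there is a constant $A$ such that w.h.p. there is a frozen route with at most $A\log C$ tasks. From this initial route, $R^r=R^0$ for all $r$, under every tie-breaking rule.

*Proof.* Let $S$ be the wedge of points with polar angle in $(-C^{-1/2},C^{-1/2})$. Let $F$ be the event that some feasible route

- has at most $A\log C$ tasks, all in $S\setminus U$,
- has its reach in $S\cup U$, and
- is frozen when the task set is restricted to $S\setminus U$.

This event depends only on the tasks in $S\setminus U$. For large $C$, all the regions in Lemma 4 lie in $S\cup U$. Thus $F$ occurs whenever Lemma 4 applies to some assembled route. Below, $c_1,c_2,\dots$ are positive constants independent of $C$.

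*Step 1: avoiding the bad events.* By the local lemma, no bad event occurs with probability at least $(1-2\varepsilon)^{4J+5}$. Independently, $B$ is free of background points with probability $c_1$.

*Step 2: exhausting the capacity.* Let $u\in[-\frac12,\frac12]$ be the displacement, away from $D$, of the exceptional tip point. It is uniform and independent of the events in Step 1. Condition on everything except $u$, and let $R_u$ be the assembled route that skips all switches.

Since $2T+1=C$, we have $\big|\,\|R_0\|-C\big|=O(K\mu_0+\tau)\le1/10$. The derivative of $\|R_u\|$ in $u$ is close to $1+u/\sqrt{1+u^2}$, so it lies in $[\frac12,\frac32]$. Therefore $C-\|R_u\|$ has density at least $2/3$ on $[0,w_1]$, where $w_1,\dots,w_J$ are now the switch costs on the upper arm.

Take any target in $[0,w_1]$ and subtract $w_1,\dots,w_J$ in turn whenever possible. By (2), the remainder is less than $w_J$. Thus every closed subinterval of $[0,w_1]$ of length $w_J$ contains a subset sum of the $w_j$.

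Since $\eta\le w_J$, the targets that exceed some subset sum by at most $\eta$ have measure at least $\eta\lfloor w_1/(2w_J)\rfloor$. This is bounded below, because $\eta/w_J\ge\gamma/(2\delta)$ and $w_1\ge0.95\,\delta\mu_1$. So with probability at least $c_2$, some choice of switches gives a length in $[C-\eta,C]$. By Lemma 4,
$$\mathbb P^*(F)\ge c_3(1-2\varepsilon)^{4J}. \tag{4}$$

*Step 3: removing the planting.* By the Mecke formula, the planted point set has a density $Z$ with respect to the law of $\Pi$. This density is a product of independent factors, one for the tip and one for each of the $2J$ connectors. The factor of a connector is
$$\frac1m\sum_{\text{slots}}\ \prod_{\text{cells}}\frac{\#(\Pi\cap\text{cell})}{4\xi^2\delta^2}.$$
Its second moment is
$$1+\frac{\big(1+(4\xi^2\delta^2)^{-1}\big)^{2N+1}-1}{m},$$
which is at most $1+\varepsilon$ for large $\kappa$. The factor of the tip has bounded second moment. By Cauchy–Schwarz, (4) and $J\le6\log C$,
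$$\mathbb P(F)\ge\frac{\mathbb P^*(F)^2}{\mathbb EZ^2}\ge c_4\,\frac{(1-2\varepsilon)^{8J}}{(1+\varepsilon)^{2J}}\ge C^{-1/8}$$
for large $C$.

*Step 4: trying many directions.* There are at least $C^{1/2}$ disjoint rotated copies of $S$, and the corresponding copies of $F$ are independent. One of them occurs with probability at least $1-\exp(-C^{3/8})$. The disc $U$ contains no task with probability at least $1-\pi C^{-1/2}$. When both happen, every task in the reach of the route lies in its wedge, so the route is frozen for $\Pi$. ∎

## V. Guaranteed Performance

We now show that the logarithm in Theorem 1 cannot be lowered. Call a window with three edges *loose* if there is a strictly shorter path between its endpoints through three tasks that are not on the route.

**Lemma 5.** There is an absolute constant $c_0\in(0,1)$ such that w.h.p. every route with $C/2\le\|R\|\le C$ and $2\le V(R)\le c_0\log C$ has a loose window.

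*Proof.* Put $k_0=c_0\log C$. All windows in this proof have three edges.

*Step 1: boxes.* For a window $W$ with chord length $d$ and excess $s$, put $\alpha(W)=\|W\|^{3/2}s^{1/2}$. We attach three disjoint *boxes* to $W$.

If $s\le d$, take the rectangles of half-height $\sqrt{sd}/8$ over the second, fourth and sixth sevenths of the chord. A path through one point of each has excess at most $4\cdot\frac{sd/16}{2d/7}<s$. If $s>d$, take three equal sectors of the disc of radius $s/10$ about the first endpoint. A path through one point of each then has excess at most $0.6s$.

In both cases each box has area at least $\alpha(W)/300$. If $W$ is not loose, one of its boxes contains only tasks of the route.

A set of area $\omega$ contains at most $k_0$ tasks with probability at most $2^{k_0}e^{-\omega/2}$. The expected number of possible windows is $O(C^8)$. By the Mecke formula, w.h.p. every non-loose window of a feasible route with at most $k_0$ tasks satisfies
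$$\alpha(W)\le10^4\log C. \tag{5}$$
Put $\sigma=\log^2C$. We also assume that no task is within distance $1/\sigma$ of $D$, which holds w.h.p.

*Step 2: a nearly straight stretch.* Suppose a route as in the lemma has no loose window. Its longest edge $v_\star$ has length at least $\ell_\star=C/(2k_0+2)$. Call an edge *short* if its length is less than $\sigma$, and *long* otherwise.

Extend $v_\star$ along the route in each direction. Stop at the depot or as soon as two consecutive short edges have been included. The resulting *stretch* $P$ has at least three edges. Each of its windows contains a long edge, and consecutive windows share a long edge.

By (5), each window of $P$ has excess $O(\log^2C/\sigma^3)$. So each of its long edges makes an angle $O(\log^{-3}C)$ with its chord. Since there are at most $k_0$ windows, all chords and all long edges of $P$ make an angle $o(1)$ with $v_\star$. This has two consequences.

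First, $P$ advances in the direction of $v_\star$ by at least $\ell_\star-k_0\sigma>0$. Hence at most one of its ends is the depot. An end that is not the depot has two short edges.

Second, the projection of each box on the direction of $v_\star$ lies strictly inside the projection of its chord. Windows whose indices agree modulo three therefore have disjoint boxes. So any choice of one box per window covers an area of at least $\sum_W\alpha(W)/900$.

Given the vertices of $P$, the probability that some such choice covers at most $k_0$ other tasks is at most
$$6^{k_0}\exp\Big(-\sum_W\alpha(W)/1800\Big). \tag{6}$$
By the Mecke formula, it remains to show that the integral of (6) over all stretches tends to zero.

*Step 3: integrating along a chain.* Let $v_0,\dots,v_n$ be consecutive edge vectors of $P$, read in either direction, with $n\ge2$ and $v_{n-1},v_n$ short. Let $\varphi_i$ be the angle between $v_{i-1}$ and $v_i$. Put $\lambda_i=\log|v_i|$ and $x_i=\lambda_{i-1}-\lambda_i$, with $v_{-1}=v_0$ and $x_0=0$.

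Assign to step $i\ge2$ the window $(v_{i-2},v_{i-1},v_i)$, and to step $1$ the window $(v_0,v_1,v_2)$. Each window is used at most twice. The pair $v_{i-1},v_i$ has excess at least $\min(|v_{i-1}|,|v_i|)\varphi_i^2/\pi^2$. The window of step $i$ therefore satisfies
$$\alpha\ge\max(|v_{i-2}|,|v_{i-1}|,|v_i|)^{3/2}\,\min(|v_{i-1}|,|v_i|)^{1/2}\,|\varphi_i|/\pi .$$
Write $dv_i=|v_i|^2\,d\lambda_i\,d\varphi_i$ and integrate the exponential in (6) over the angles. Step $i$ contributes at most an absolute constant times
$$\exp\Big(-\tfrac32\max(0,\,x_i,\,x_i+x_{i-1})+\tfrac12(-x_i)_+\Big).$$

The maximum is at least $\frac12(x_i)_++\frac12(x_i+x_{i-1})$. Put $H=\sum_i|x_i|$, so that $\sum_i(\pm x_i)_+=(H\pm(\lambda_0-\lambda_n))/2$. The sum of the exponents is then at most
$$-\tfrac18H-\tfrac{11}8(\lambda_0-\lambda_n)-\tfrac34(\lambda_0-\lambda_{n-1})\ \le\ -\tfrac18H-\tfrac{17}8(\lambda_0-\log\sigma). \tag{7}$$

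*Step 4: the two kinds of stretch.* Suppose neither end of $P$ is the depot. Use two chains that start at $v_\star$. Their windows are distinct. Integrating over the endpoints of $v_\star$ gives $O(C^4)$. By (7), each chain gives at most $e^{O(k_0)}(\sigma/\ell_\star)^{17/8}$, because $e^{-|x|/8}$ is integrable. The total is $C^{-1/4+O(c_0)+o(1)}$.

Suppose instead that one end is the depot. Use a single chain that starts there. Its first edge contributes $2\pi e^{2\lambda_0}d\lambda_0$, with $-\log\sigma\le\lambda_0\le\log C$. With (7), this leaves the factor $e^{-\lambda_0/8}\sigma^{17/8}e^{-H/8}$. The chain contains $v_\star$, so $H\ge\log(\ell_\star/\sigma)$ and
$$e^{-H/8}\le(\sigma/\ell_\star)^{1/16}e^{-H/16}.$$
The total is $C^{-1/16+O(c_0)+o(1)}$.

The factor $6^{k_0}$ and the sum over the numbers of edges do not change the form of these bounds. The constants in $O(c_0)$ are absolute, so both totals tend to zero for small $c_0$. ∎

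**Theorem 2 (Logarithmic Performance Guarantee).** Let $N\ge4$ with any tie-breaking rule, or let $N=3$ with ties broken by length. W.h.p., for every feasible initial route,
$$\lim_{r\to\infty}V(R^r)>c_0\log C .$$

*Proof.* There are finitely many feasible routes, and $V(R^r)$ is nondecreasing. So some route $R$ with the limiting value is driven twice. On the second occasion $R$ is stored, and every feasible exchange of $R$ is available as a plan at the start of its window.

By the monotonicity in Sec. III-B, no feasible exchange increases $V(R)$. If ties are broken by length, no exchange preserves $V(R)$ and shortens $R$.

Suppose $V(R)\le c_0\log C$. W.h.p. there are more than $\log C+2$ tasks within distance $C/4$ of $D$. If $\|R\|<C/2$, an unused one can be inserted into the first edge. If $V(R)\le1$, the whole route can be exchanged for a route through two of them. Both are contradictions.

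Otherwise, Lemma 5 gives a loose window. For $N\ge4$, exchanging it for the shorter path gains a task. For $N=3$, we delete one task from that path, and the exchange preserves $V(R)$ and shortens $R$. These are contradictions as well. ∎

Under the assumptions of Theorem 2 and for fixed $N$, we conclude that w.h.p.
$$c_0\log C\ \le\ \min_{R^0}\ \lim_{r\to\infty}V(R^r)\ \le\ A\log C,\qquad\text{while}\qquad V^\star\ge C/10 .$$

## VI. Example

### A. Agent

The vehicle simulated in [1] drains its battery in proportion to distance and can steer at rest. Remove its deadline, let it stop at each node, and initialize every edge with a straight trajectory. No trajectory uses less battery, and by [1, Thm. 1] later traversals use no more. The depletion estimates therefore stay proportional to the Euclidean distances, which is the setting of Sec. III.

Keep the battery fixed and scatter tasks as a Poisson process of intensity $n$. After rescaling, $C$ is proportional to $\sqrt n$. As $n\to\infty$, the optimum is $\Theta(\sqrt n)$ tasks. With the horizon $N=3$ used in [1] and ties broken by length, the worst converged performance is $\Theta(\log n)$ tasks.

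### B. Multi-Agent Formulation

Theorem 1 extends to any fixed number $M$ of agents, each with capacity $C$ and each required to rejoin its own stored route. In Step 4 of its proof, w.h.p. at least $M$ wedges succeed. Give each agent one of the resulting disjoint routes.

Each route is frozen with respect to all tasks, including those assigned to other agents. So no agent can gain a task, and an agent that changes its route loses at least one. The fleet completes at most $MA\log C$ tasks at every iteration.

## VII. Conclusion

For Poisson tasks and a single distance capacity, we determined the order of the best performance guarantee that the fixed-horizon controller of [1] can offer over all feasible initializations. For $N\ge4$, and for $N=3$ with ties broken by length, it is logarithmic in the optimum. A stronger guarantee requires a restriction on the initial route, a horizon that grows with $C$, or a change to the architecture, such as accepting plans that predict a temporary loss of tasks.

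The frozen routes are specially chosen and leave only $O(C^{-3})$ of the capacity unused, so our results do not describe typical initializations. We have not determined how $A$ depends on $N$. We also have no matching guarantee for $N=2$, or for $N=3$ with arbitrary ties.

## Appendix

**Mecke formula** [10, Ch. 4]. For a unit-intensity Poisson process $\Pi$ and a measurable $f\ge0$,
$$\mathbb E\sum_{p_1,\dots,p_k}f(p_1,\dots,p_k,\Pi)=\int\mathbb E f\big(p_1,\dots,p_k,\Pi\cup\{p_1,\dots,p_k\}\big)\,dp_1\cdots dp_k,$$
where the sum is over ordered tuples of distinct points of $\Pi$.

**Local lemma** [11, Ch. 5]. Suppose each of $n$ events is independent of the joint outcome of all but at most $d$ of the others, and has probability at most $x(1-x)^d$, where $0\le x<1$. Then none of them occurs with probability at least $(1-x)^n$. We use $d=3$ and $x=2\varepsilon$.
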